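# Sharp Stability Bounds for Long-range Integrative State Space Models via the Input Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-range Integrative State space Models (LISM) lengthen memory by letting some inputs expand the hidden state. Ma et al. bounded the probability that these expansions accumulate, assuming independent Gaussian inputs and simultaneously diagonalizable transitions. We remove both assumptions and prove matching lower bounds.

For every ergodic stationary Gaussian input and every LISM with a fixed time interval and nonzero feedback, the product of $t$ transitions outgrows any given rate above the Lyapunov exponent with probability $\exp(-\Theta(t/\|\Sigma_t\|))$, where $\Sigma_t$ is the input covariance matrix. We also determine the dependence on the size of the deviation and the tail of the hidden state. As a consequence, the bound of Ma et al. holds if and only if the input has a bounded spectral density. Without one, no choice of parameters keeps any positive moment of the state bounded, provided the input reaches the feedback. For long-memory inputs and generic non-commuting transitions, we further identify the optimal threshold to first order.

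## 1 Introduction

A recurrent model must retain old inputs without letting its state diverge. State space models usually secure stability by making every update a contraction, at the price of exponentially fading memory. Ma, Najarian, Baghdasaryan and Astsatryan [1] relaxed this design. Their model, LISM, adds an input-dependent rank-one term to the state transition, so that a large input can amplify the state. Stability then becomes a probabilistic question, and their main theorem gives an exponential bound on the probability of sustained amplification.

That theorem treats independent inputs and transitions that reduce to scalars. However, long memory is useful precisely when distant inputs are related, and the general LISM transitions do not commute. The theory of random recursions gives precise tails for independent or Markov-type inputs. For general stationary inputs, it gives the existence of a stationary state with no rate.

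In this work, we determine the rate for all stationary Gaussian inputs and for non-commuting transitions. It is governed by the largest mass that the spectral measure of the input gives to a short arc. The main results (Theorems 1 and 2) require no mixing rate, spectral density or regular variation of the input, and no positivity, invertibility or irreducibility of the transitions. Under additional assumptions, Theorem 3 and Corollary 2 give exact constants.

## 2 Preliminaries

### 2.1 LISM

With scalar inputs and a fixed time interval, the update is
$$
h_t=T(x_t)h_{t-1}+\bar Bx_t,\qquad T(s)=\bar A+s^2\tilde BW^\top,\qquad h_0=0, \tag{1}
$$
where $\bar A\in\mathbb C^{H\times H}$ and $\tilde B,W,\bar B\in\mathbb C^H$. Write $S_{a,b}=T(x_b)\cdots T(x_a)$, with empty products equal to the identity. Vector norms are Euclidean and matrix norms are operator norms. The letters $c,C$ denote positive constants that may change from line to line.

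The co-diagonalization assumption of [1] reduces (1) to the case $H=1$, with $T(s)=\lambda+\gamma s^2$. Theorem 2 of [1], whose proof takes independent standard Gaussian inputs and $\gamma>0$, states that for some $\nu,b>0$,
$$
\mathbb P\Big(\prod_{i=1}^t|\lambda+\gamma x_i^2|\ge e^z(|\lambda|+\gamma)^t\Big)\le
\begin{cases}e^{-z^2/(2t\nu^2)},&0\le z\le t\nu^2/b,\\ e^{-t/(2b)},&z>t\nu^2/b.\end{cases} \tag{2}
$$
It is used there to control $G_t=\sum_{i=1}^t\|S_{i+1,t}\|$ when $|\lambda|+\gamma<1$.

For the general model, put $\gamma_j=W^\top\bar A^{j-1}\tilde B$ and $\Pi_n=T(x_1)\cdots T(x_n)$. Multiplying out gives
$$
\Pi_n=\bar A^n+\sum_{l\ge1}\ \sum_{1\le i_1<\dots<i_l\le n}x_{i_1}^2\cdots x_{i_l}^2\;\gamma_{i_2-i_1}\cdots\gamma_{i_l-i_{l-1}}\;\bar A^{i_1-1}\tilde BW^\top\bar A^{n-i_l}. \tag{3}
$$
If all $\gamma_j$ vanish, the interaction never acts on its own output. We exclude this case throughout and define the *feedback delay*
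$$q=\min\{j\ge1:\gamma_j\ne0\}.$$
In the setting of (2), and for generic parameters, $q=1$.

### 2.2 Stationary Gaussian Inputs

Throughout, $(x_t)_{t\in\mathbb Z}$ is a centered stationary Gaussian sequence of variance one. Its correlations are $r(k)=\int e^{ik\theta}\,d\mu(\theta)$, where the spectral measure $\mu$ is a probability measure on the circle. Densities are taken with respect to $d\theta/2\pi$. The covariance matrix of $(x_1,\dots,x_t)$ is $\Sigma_t$.

The sequence is ergodic if and only if $\mu$ has no atoms. In that case it is weakly mixing, so every positive power of the shift is ergodic [2].

The Lyapunov exponent is
$$\chi=\lim_{t\to\infty}t^{-1}\mathbb E\log\|S_{1,t}\|\in[-\infty,\infty).$$
For ergodic inputs, $t^{-1}\log\|S_{1,t}\|\to\chi$ almost surely [3]. Since time reversal preserves the law of the input,
$$
(S_{1,t},\,G_t,\,h_t)\overset{d}{=}\Big(\Pi_t,\ \sum_{n=0}^{t-1}\|\Pi_n\|,\ \sum_{n=0}^{t-1}\Pi_n\bar Bx_{n+1}\Big). \tag{4}
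$$
For ergodic inputs with $\chi<0$, the series $h_\infty=\sum_{n\ge0}\Pi_n\bar Bx_{n+1}$ converges and has the law of the stationary state.

### 2.3 Gaussian Inequalities

Let $Z$ be a standard Gaussian variable and $\xi$ a standard Gaussian vector. We use three facts.

- **Concentration** [4]. If $\phi$ is $L$-Lipschitz and $m$ is the mean or a median of $\phi(\xi)$, then $\mathbb P(\phi(\xi)\ge m+s)\le e^{-s^2/(2L^2)}$ for $s\ge0$.
- **Carbery–Wright inequality** [5]. If $Q$ is a real polynomial of degree at most $D$, then $\mathbb P\big(|Q(\xi)|<\varepsilon\|Q(\xi)\|_{L^2}\big)\le CD\varepsilon^{1/D}$, with $C$ absolute.
- **Gaussian tails.** For $s\ge0$, we have $\mathbb P(|Z|\ge s)=e^{-s^2/2}\,\mathbb Ee^{-s|Z|}$, which lies between $e^{-s-s^2/2}$ and $e^{-s^2/2}$.

## 3 Related Work

Two lines of research are closest to ours.

### 3.1 Stability of Random Recursions

For $H=1$ and $\lambda,\gamma>0$, the LISM transition is that of GARCH(1,1). The role of the condition $\chi<0$ is classical; see Brandt [6], Nelson [7], and Bougerol and Picard [8]. For independent coefficients, Kesten [9] and Goldie [10] obtained exact power tails, which are finer than our Theorem 2 where they apply. Recent work on near-critical products also assumes independence [11].

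In the scalar case, power tails extend to Markov-dependent coefficients [12, 13] and to finite-alphabet chains with fading memory [14]. For general ergodic coefficients, Kandji [15] points out that the stationary solution may have no moments, and controls its trajectories instead. Theorem 2 identifies exactly which Gaussian inputs destroy all moment bounds for (1), and what replaces the power tail.

### 3.2 Large Deviations of Correlated Gaussian Sequences

Donsker and Varadhan [16] proved a large deviation principle at speed $t$ for continuous spectral densities with integrable logarithm. Bryc and Dembo [17] showed that the principle can fail without continuity. For scalar products, upper bounds in terms of $\|\Sigma_t\|$ follow from concentration or from the Hölder inequalities of Chen, Dafnis and Paouris [18]. Slower speeds are known for particular long-memory structures, including massless Gaussian fields [19, 20] and sums of moving averages [21].

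To our knowledge, matching bounds for an arbitrary spectral measure are new even for the product in (2), and so are exact long-memory rates for non-commuting products.

We borrow several techniques:

- Lemma 1 uses Gallagher's proof of the large sieve [22].
- Lemma 2 uses the classical Pólya–Cartan bound on sublevel sets of monic polynomials.
- Theorem 3 follows the mean-shift mechanism of Bolthausen and Deuschel [19] and the isoperimetric approach to large deviations in [4].
- Joining two matrix products by a short connecting word is a device used by Feng [23].

## 4 Improving the Stability Bound of LISM by the Input Spectrum

### 4.1 Effective Length of the Input

Define the *effective length*
$$v_t=t/\|\Sigma_t\|\in[1,t].$$
It equals $t$ for independent inputs and $1$ for an input that is constant in time. Non-integer arguments of $v$ and $r$ are rounded up. Let $\omega(\delta)$ be the supremum of the $\mu$-masses of arcs of length at most $\delta$.

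**Lemma 1.** *For integers $n\ge t\ge1$,*
$$\tfrac12v_t\le v_n\le\tfrac nt v_t,\qquad \tfrac34\,\omega(1/t)\le 1/v_t\le20\,\omega(1/t).$$
*If $\mu$ has an atom then $v_t$ is bounded, and otherwise $v_t\to\infty$. If $\mu$ has a bounded density then $v_t\asymp t$, and otherwise $v_t=o(t)$.*

Lower bounds for matrix products must rule out cancellation. The next lemma does so uniformly over all lower-order terms.

**Lemma 2.** *Let $Q$ be a complex polynomial in $x_1,\dots,x_t$ of degree $D\ge1$. Suppose that its homogeneous part of degree $D$ is a single monomial, with coefficient $a$. Then for every $\mu$ and every $R>0$,*
$$\mathbb P\big(|Q|\ge|a|R^D\big)\ge\mathbb P\big(|Z|\ge30R\sqrt{v_t}\big).$$

The proofs are in Appendices A and B.

### 4.2 Growth of the State Transitions

**Theorem 1.** *Suppose that $\mu$ has no atoms and $\rho>e^\chi$. There are positive constants $c,C,t_0,z_0$, depending on the model, $\mu$ and $\rho$, with the following properties.*

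*(a) For all $t\ge t_0$ and all $z\ge0$, with $k=\lceil t/q\rceil$,*
$$\exp\big(-Ce^{z/k}v_t\big)\le\mathbb P\big(\|S_{1,t}\|\ge e^z\rho^t\big)\le\exp\big(-ce^{z/k}v_t\big).$$

*(b) For all $z\ge z_0$,*
$$e^{-Cv_z}\le\mathbb P\big(\|S_{1,t}\|\ge e^z\rho^t\text{ for some }t\ge1\big)\le e^{-cv_z}.$$

*The lower bounds hold for every $\mu$ and every $\rho>0$.*

The proof is in Appendix C. The threshold $e^\chi$ is optimal: for $\rho<e^\chi$ and fixed $z$, the probability in (a) tends to one. Atoms must also be excluded, because the lower bound then stays away from zero.

When $H=1$, Jensen's inequality gives $e^\chi<|\lambda|+|\gamma|$. Thus (a) determines the order of the exponent in (2) for every $z\ge0$. In this case we also have explicit constants.

**Corollary 1.** *Let $\lambda\in\mathbb C$, $\gamma>0$, $\rho=|\lambda|+\gamma$ and $R=1+\rho(e^{z/t}-1)/\gamma$. For every $\mu$, $t\ge1$ and $z\ge0$,*
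$$\mathbb P\Big(|Z|\ge30\sqrt{\rho e^{z/t}v_t/\gamma}\Big)\le\mathbb P\Big(\prod_{i=1}^t|\lambda+\gamma x_i^2|\ge e^z\rho^t\Big)\le e^{-(\sqrt R-1)^2v_t/2}.$$
*There are $\nu,b>0$ for which (2) holds for all $t$ and $z$ if and only if $\mu$ has a bounded density.*

The proof is in Appendix D.

### 4.3 Stability of the Hidden State

We say that the *input reaches the feedback* if $W^\top\bar A^p\bar B\ne0$ for some $p\ge0$. Otherwise $W^\top h_t=0$ for all $t$, and (1) is an ordinary linear model. Some statements also use the following condition.

**(N)** The conditional variance of $x_0$ given all other inputs is positive.

By Kolmogorov's interpolation theorem [24], (N) holds when $\mu$ has a density $f$ with $1/f$ integrable.

**Theorem 2.** *Suppose that $\mu$ has no atoms, $\chi<0$, and the input reaches the feedback. For all large $u$,*
$$e^{-Cv_{\log u}}\le\sup_t\mathbb P(\|h_t\|>u)\le e^{-cv_{\log u}}.$$
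*The same bounds hold with $G_t$ in place of $\|h_t\|$, and these two lower bounds hold for every $\mu$ and $\chi$. If (N) is added to the hypotheses, both bounds also hold for $\mathbb P(\|h_\infty\|>u)$.*

The proof is in Appendix E. Together with Lemma 1 and Markov's inequality, the theorem separates three regimes.

1. If $\mu$ has a bounded density and $\chi<0$, then $\sup_t\mathbb E\|h_t\|^s<\infty$ for some $s>0$.
2. If $\mu$ has no atoms and no bounded density, and $\chi<0$, then $(h_t)$ is bounded in probability, but $\sup_t\mathbb E\|h_t\|^s=\infty$ for every $s>0$.
3. If $\mu$ has an atom, then $(h_t)$ is not bounded in probability, however weak the feedback is.

The upper bounds in Theorem 2, Theorem 1(b), and Theorem 1(a) at $z=0$ also hold when $\bar A,\tilde B,W,\bar B$ are continuous functions of $x_t$ of polynomial growth. The proofs are unchanged. This covers input-dependent time intervals.

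### 4.4 Exact Thresholds under Long Memory

For exact constants we assume the following.

**(M)** We have $\gamma_1\ne0$, and each of the families $(\bar A^j\tilde B)_{0\le j<H}$ and $((\bar A^\top)^jW)_{0\le j<H}$ spans $\mathbb C^H$.

This holds for generic parameters and in the setting of (2). For $g\in\mathbb R^t$ and $\beta>0$, define
$$\Psi_t(g)=\mathbb E\log\|T(x_1+g_1)\cdots T(x_t+g_t)\|,\qquad Y_t(\beta)=\frac1t\max_{|a|^2\le2\beta v_t}\Psi_t(\Sigma_t^{1/2}a).$$

**Theorem 3.** *Assume (M), and let $\mu$ have an essentially unbounded density $f$ with $1/f$ integrable. For every $\varepsilon>0$ and all large $t$, uniformly for $\beta$ in compact subsets of $(0,\infty)$,*
$$\mathbb P\big(\|S_{1,t}\|\ge e^{(Y_t(\beta)+\varepsilon)t}\big)\le e^{-\beta v_t}\le\mathbb P\big(\|S_{1,t}\|\ge e^{(Y_t(\beta)-\varepsilon)t}\big). \tag{5}$$

Thus $Y_t(\beta)+o(1)$ is the best growth rate that can be guaranteed with failure probability $e^{-\beta v_t}$.

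For power-law correlations, the variational problem has a limit. Let $\chi(m)$ be the Lyapunov exponent for the inputs $x_t+m$. Let $K$ be the integral operator on $L^2[0,1]$ with kernel $|s-s'|^{-\alpha}$, and put
$$Y(\beta)=\max_{\|a\|_{L^2}^2\le2\beta}\int_0^1\chi\big((K^{1/2}a)(s)\big)\,ds.$$

**Corollary 2.** *Under the assumptions of Theorem 3, let $r$ be regularly varying with index $-\alpha$, where $0<\alpha<1$. For each $\beta>0$, (5) holds with $Y(\beta)$ in place of $Y_t(\beta)$ and $1/r(t)$ in place of $v_t$. If also $\chi<0$ and $\bar B\ne0$, then*
$$\lim_{u\to\infty}r(\log u)\log\mathbb P(\|h_\infty\|>u)=-\kappa,\qquad \kappa=\inf_{\beta:\,Y(\beta)>0}\frac{\beta}{Y(\beta)^\alpha}\in(0,\infty).$$

The proofs are in Appendices F and G.

## 5 Examples

Table 1 evaluates Theorem 2 for several inputs. For nonnegative correlations, $\|\Sigma_t\|$ lies between the average and the largest row sum of $\Sigma_t$. Multiplying $r(k)$ by $\cos(k\theta_0)$ averages two rotations of $\mu$, which changes $\omega$ by a factor of at most two. These observations and Lemma 1 give the middle column.

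| Input | Order of $v_t$ | $\sup_t\mathbb P(\lVert h_t\rVert>u)$ |
|---|---|---|
| Bounded spectral density | $t$ | $u^{-\Theta(1)}$ |
| $r(k)=1/(1+k)$ | $t/\log t$ | $u^{-\Theta(1/\log\log u)}$ |
| $r(k)=(1+k)^{-\alpha}\cos(k\theta_0)$, $0<\alpha<1$ | $t^\alpha$ | $\exp(-\Theta((\log u)^\alpha))$ |
| Middle-third Cantor spectrum, $\alpha=\log2/\log3$ | $t^\alpha$ | $\exp(-\Theta((\log u)^\alpha))$ |
| $r(k)=1/\log(e+k)$ | $\log t$ | $(\log u)^{-\Theta(1)}$ |
| Spectrum with an atom | $1$ | bounded away from zero |

*Table 1: Tail of the hidden state when $\chi<0$. Correlations are given for $k\ge0$.*

All these inputs have standard Gaussian marginals. For $H=1$ they therefore share the exponent $\chi=\mathbb E\log|\lambda+\gamma Z^2|$, so neither $\chi<0$ nor $|\lambda|+\gamma<1$ distinguishes the rows.

Corollary 2 applies, for example, to fractional Gaussian noise with Hurst index $1-\alpha/2$, whose spectral density is bounded away from zero.

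## 6 Conclusion

For stationary Gaussian inputs, the probability that LISM becomes unstable is governed by the effective length $t/\|\Sigma_t\|$. This holds without independence or co-diagonalization, and the upper and lower bounds match up to constants in the exponent. The exponential guarantee of [1] survives exactly when the spectral density is bounded.

Our lower bounds use the polynomial form of (1), so for input-dependent time intervals we have only upper bounds. Matching lower bounds for that model, and exact constants for singular spectral measures, are left open.

## References

[1] C. Ma, K. Najarian, H. Baghdasaryan, H. Astsatryan. LISM: Long-range Integrative State space Models via Input-Latent State Interactions. arXiv:2509.04226.

[2] I. Cornfeld, S. Fomin, Ya. Sinai. *Ergodic Theory*. Springer, 1982.

[3] H. Furstenberg, H. Kesten. Products of random matrices. *Ann. Math. Statist.* 31, 1960.

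[4] M. Ledoux. Isoperimetry and Gaussian analysis. *Lecture Notes in Math.* 1648, 1996.

[5] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[6] A. Brandt. The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. *Adv. Appl. Probab.* 18, 1986.

[7] D. Nelson. Stationarity and persistence in the GARCH(1,1) model. *Econometric Theory* 6, 1990.

[8] P. Bougerol, N. Picard. Strict stationarity of generalized autoregressive processes. *Ann. Probab.* 20, 1992.

[9] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 1973.

[10] C. Goldie. Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1, 1991.

[11] C. Chalhoub, J. Lamb, M. Rasmussen. Critical exponents and near-critical limits for random matrix products. arXiv:2611.34333.

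[12] A. Roitershtein. One-dimensional linear recursions with Markov-dependent coefficients. *Ann. Appl. Probab.* 17, 2007.

[13] J. Collamore. Random recurrence equations and ruin in a Markov-dependent stochastic economic environment. *Ann. Appl. Probab.* 19, 2009.

[14] A. P. Ghosh et al. Random linear recursions with dependent coefficients. arXiv:1006.2690.

[15] B. M. Kandji. Exponential control of the trajectories of iterated function systems with application to semi-strong GARCH(P,Q) models. *J. Appl. Probab.*, 2023.

[16] M. Donsker, S. R. S. Varadhan. Large deviations for stationary Gaussian processes. *Comm. Math. Phys.* 97, 1985.

[17] W. Bryc, A. Dembo. On large deviations of empirical measures for stationary Gaussian processes. *Stochastic Process. Appl.* 58, 1995.

[18] W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for correlated Gaussian random vectors. arXiv:1306.2410.

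[19] E. Bolthausen, J.-D. Deuschel. Critical large deviations for Gaussian fields in the phase transition regime, I. *Ann. Probab.* 21, 1993.

[20] P. Caputo, J.-D. Deuschel. Critical large deviations in harmonic crystals with long range interactions. *Ann. Probab.* 29, 2001.

[21] S. Ghosh, G. Samorodnitsky. Long strange segments, ruin probabilities and the effect of memory on moving average processes. arXiv:1002.2751.

[22] P. Gallagher. The large sieve. *Mathematika* 14, 1967.

[23] D.-J. Feng. Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices. *Israel J. Math.* 170, 2009.

[24] Yu. Rozanov. *Stationary Random Processes*. Holden-Day, 1967.

[25] N. Bingham, C. Goldie, J. Teugels. *Regular Variation*. Cambridge University Press, 1987.

## Appendix A. Proof of Lemma 1

The norm $\|\Sigma_t\|$ is nondecreasing in $t$, which gives $v_n\le(n/t)v_t$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence $\|\Sigma_n\|\le\lceil n/t\rceil\|\Sigma_t\|$, and $v_n\ge v_t/2$.

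Next,
$$\|\Sigma_t\|=\max\int|\phi|^2\,d\mu,\qquad\text{over }\ \phi(\theta)=\sum_{j=1}^ta_je^{ij\theta}\ \text{ with }\ \sum_j|a_j|^2=1.$$
Given an arc of length at most $1/t$ centered at $\theta_0$, take $a_j=e^{-ij\theta_0}/\sqrt t$. Then $|\phi|^2\ge t\cos^2(1/2)\ge3t/4$ on the arc. Thus $1/v_t\ge\frac34\omega(1/t)$.

Conversely, partition the circle into $7t$ equal arcs $\mathcal A$, each shorter than $1/t$. On each of them,
$$\sup_{\mathcal A}|\phi|^2\le\frac{7t}{2\pi}\int_{\mathcal A}|\phi|^2\,d\theta+2\int_{\mathcal A}|\phi\phi'|\,d\theta.$$
By Parseval and Cauchy–Schwarz, the right sides sum to at most $7t+4\pi t<20t$. Therefore
$$\max_{\mathcal A}\mu(\mathcal A)\ge1/(20v_t). \tag{6}$$

Finally, $\omega(1/t)$ decreases to the largest mass of a single point. Moreover, $t\,\omega(1/t)$ is bounded exactly when $\mu$ has a bounded density. If it is unbounded, the monotone sequence $\|\Sigma_t\|$ tends to infinity. ∎

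## Appendix B. Proof of Lemma 2

Write the leading monomial as $a\prod_jx_j^{n_j}$. We first find one Gaussian variable that is well correlated with the inputs in this monomial.

Take the arc $\mathcal A$ from (6). The map $e^{ij\theta}\mapsto x_j$ extends to an isometry from $L^2(\mu)$ to the closed complex span of the inputs. Let $w$ be the image of $\mathbf 1_{\mathcal A}/\sqrt{\mu(\mathcal A)}$. Then $\mathbb E|w|^2=1$, and for $1\le j\le t$,
$$c_j:=\mathbb E[x_j\bar w]=\frac1{\sqrt{\mu(\mathcal A)}}\int_{\mathcal A}e^{ij\theta}\,d\mu,\qquad |c_j|\ge\frac{\cos(1/2)}{\sqrt{20v_t}}\ge\frac{2}{11\sqrt{v_t}}.$$

The average of $\log|\mathrm{Re}(e^{i\varphi}c_j)|$ over $\varphi\in[0,2\pi]$ is $\log(|c_j|/2)$. Hence some $\varphi$ satisfies
$$\prod_j|\mathrm{Re}(e^{i\varphi}c_j)|^{n_j}\ge(11\sqrt{v_t})^{-D}.$$
The variable $\mathrm{Re}(e^{i\varphi}\bar w)$ is jointly Gaussian with the inputs and has variance in $(0,1]$. Normalize it to a standard Gaussian $\zeta$, and put $g_j=\mathbb E[x_j\zeta]$. Then
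$$\prod_j|g_j|^{n_j}\ge(11\sqrt{v_t})^{-D}.$$

The vector $x'=x-\zeta g$ is independent of $\zeta$. Given $x'$, the polynomial $s\mapsto Q(x'+sg)$ has degree $D$ and leading coefficient $a\prod_jg_j^{n_j}$. Let $s_1,\dots,s_D$ be its complex roots. If $|Q(x)|<|a|R^D$, then $\zeta$ belongs to the bounded set
$$E=\Big\{s\in\mathbb R:\prod_l|s-s_l|<(11R\sqrt{v_t})^D\Big\}.$$

Suppose that the Lebesgue measure $|E|$ is positive. Using $|s-s_l|\ge|s-\mathrm{Re}\,s_l|$ and rearranging,
$$\frac1{|E|}\int_E\log|s-s_l|\,ds\ge\frac1{|E|}\int_{-|E|/2}^{|E|/2}\log|s|\,ds=\log\frac{|E|}{2e}.$$
Summing over $l$ gives $|E|\le22eR\sqrt{v_t}\le60R\sqrt{v_t}$.

Among sets of a given length, a centered interval has the largest Gaussian measure. Thus $\mathbb P(\zeta\in E\mid x')\le\mathbb P(|Z|<30R\sqrt{v_t})$. Averaging over $x'$ finishes the proof. ∎

## Appendix C. Proof of Theorem 1

We first bound $\log\|\Pi_n\|$ by a Lipschitz function. Fix $C_0>0$ such that $\|T(s)\|$ and $1+\|\bar B\||s|$ are both at most $e^{C_0(1+|s|)}$. For $\ell\ge1$, $L\ge C_0\sqrt\ell$ and $s\in\mathbb R^\ell$, put
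$$F(s)=\log\|T(s_1)\cdots T(s_\ell)\|,\qquad F_L(s)=\sup_{s'}\big\{\max(F(s'),-L)-L|s-s'|\big\}.$$
Then $F_L$ is $L$-Lipschitz and $F(s)\le F_L(s)\le C_0(\ell+\sqrt\ell\,|s|)$. Since $F$ is upper semicontinuous, $F_L$ decreases to $F$ as $L\to\infty$. Define
$$U_n(x)=\sum_{j=0}^{\lfloor n/\ell\rfloor-1}F_L(x_{j\ell+1},\dots,x_{j\ell+\ell})+C_0\sum_{i=\ell\lfloor n/\ell\rfloor+1}^n(1+|x_i|). \tag{7}$$
Submultiplicativity gives $\log\|\Pi_n\|\le U_n$. The summands depend on disjoint coordinates, so $U_n$ is $L\sqrt n$-Lipschitz.

**Lemma 3.** *Suppose that $\mu$ has no atoms, $y>\chi$ and $\eta>0$. There is $c>0$ such that, for all large integers $t$,*
$$\mathbb P\big(\log\|\Pi_n\|+C_0(1+|x_{n+1}|)\ge yn+\eta t\ \text{ for some }n\ge0\big)\le e^{-cv_t}.$$

*Proof.* By the definition of $\chi$ and monotone convergence, we can choose $\ell$, then $L$, and then $\delta\in(0,\eta]$, so that $\mathbb EF_L(x_1,\dots,x_\ell)/\ell<y-\delta$. Put
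$$V_n=U_n+C_0(1+|x_{n+1}|)-(y-\delta)n.$$
The ergodic theorem for the $\ell$-step shift, together with $x_n/n\to0$, gives $V_n\to-\infty$ almost surely. Hence $V=\sup_nV_n$ is finite, and it is positive because $V_0>0$.

Let $M_{t,N}=\max_{n\le N}V_n/(n+t)$. Since $M_{t,N}\le V/t$, for large $t$ it has a median at most $\delta/2$, whatever $N$ is.

Write $(x_1,\dots,x_{N+1})=\Sigma_{N+1}^{1/2}\xi$. The map $\xi\mapsto(x_1,\dots,x_{n+1})$ has norm $\|\Sigma_{n+1}\|^{1/2}$. So the Lipschitz constant of $V_n/(n+t)$ in $\xi$ is at most
$$\frac{L\sqrt{(n+t)\|\Sigma_{n+t}\|}}{n+t}=\frac L{\sqrt{v_{n+t}}}\le L\sqrt{2/v_t}.$$
The same bound holds for the maximum. Concentration gives $\mathbb P(M_{t,N}\ge\delta)\le e^{-\delta^2v_t/(16L^2)}$. The event in the lemma is contained in the increasing union of these events over $N$. ∎

**Upper bounds.** For (b), apply Lemma 3 to $T^\top$, for which the products are $S_{1,n}^\top$. Take $y=\log\rho$, $\eta=1/2$ and $t=\lceil z\rceil$.

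For (a) at $z=0$, choose $\eta>0$ with $y=\log\rho-\eta>\chi$. Then use the term $n=t$ of Lemma 3 and (4).

For general $z$, note that a nonzero term of (3) with $n=t$ has all gaps at least $q$, so $l\le k$. Let $\Lambda=e\max(1,\|\bar A\|,\|\tilde B\|\|W\|)$ and $|x|^2=\sum_{i=1}^tx_i^2$. For $R\ge1$,
$$\|\Pi_t\|\le(\Lambda/e)^t\sum_{\substack{I\subset\{1,\dots,t\}\\|I|\le k}}\prod_{i\in I}x_i^2\le(\Lambda/e)^tR^k\prod_{i=1}^t\Big(1+\frac{x_i^2}R\Big)\le(\Lambda/e)^tR^ke^{|x|^2/R}.$$
Since $\mathbb E|x|\le\sqrt t$, concentration gives
$$\mathbb P(|x|^2\ge Rt)\le e^{-(\sqrt R-1)^2v_t/2}\qquad(R\ge1). \tag{8}$$
Consequently,
$$\mathbb P(\|\Pi_t\|\ge\Lambda^tR^k)\le e^{-Rv_t/8}\qquad(t\ge1,\ R\ge4). \tag{9}$$

Take $R=(e^z\rho^t/\Lambda^t)^{1/k}$. Because $t/k\le q$, we have $R\ge c_1e^{z/k}$ with $c_1=\min(1,\rho/\Lambda)^q$. If $R\ge4$, then (9) proves the claim. Otherwise $e^{z/k}\le4/c_1$, and the claim follows from the case $z=0$ after decreasing $c$.

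**Lower bounds.** Let $Q=W^\top\bar A^{q-1}\Pi_t\bar A^{qk-t}\tilde B$. Since $0\le qk-t<q$, we have $|Q|\le C_1\|\Pi_t\|$ with $C_1$ independent of $t$. By (3), the coefficient of $x_{i_1}^2\cdots x_{i_l}^2$ in $Q$ is
$$\gamma_{q-1+i_1}\,\gamma_{i_2-i_1}\cdots\gamma_{i_l-i_{l-1}}\,\gamma_{qk+1-i_l}.$$
It vanishes unless all gaps are at least $q$ and $i_l\le1+(k-1)q$. Thus $Q$ has degree $2k$, and its only monomial of that degree is
$$\gamma_q^{k+1}\prod_{j=0}^{k-1}x_{1+jq}^2.$$

Choose $R$ with $|\gamma_q|^{k+1}R^{2k}=C_1e^z\rho^t$. Then $R^2\le Ce^{z/k}$. Lemma 2, the Gaussian tail bound and $v_t\ge1$ give the lower bound in (a), for all $t\ge1$, $\mu$ and $\rho>0$. For (b), take $t=\lceil z\rceil$, so that $z/k\le q$. ∎

## Appendix D. Proof of Corollary 1

The lower bound is Lemma 2 applied to $\prod_i(\lambda+\gamma x_i^2)$. By the arithmetic–geometric mean inequality, the modulus of this product is at most $(|\lambda|+\gamma|x|^2/t)^t$. The event therefore implies $|x|^2\ge Rt$, and (8) gives the upper bound.

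If (2) holds, take $z=t\nu^2/b$. The lower bound gives $e^{-Cv_t}\le e^{-t\nu^2/(2b^2)}$, so $\mu$ has a bounded density by Lemma 1.

Conversely, suppose that $M=\sup_t\|\Sigma_t\|<\infty$. Since $R\ge1+z/t$, we have $\sqrt R-1\ge\frac13\min(z/t,1)$. The upper bound then gives (2) with $\nu^2=b=9M$. ∎

## Appendix E. Proof of Theorem 2

For a vector- or matrix-valued polynomial $Q$, let $[Q]$ be the largest norm of its coefficients.

**Lemma 4.** *Assume (N). Let $J$ consist of $d$ consecutive indices, let $\mathcal F$ be generated by the inputs outside $J$, and put $m=\mathbb E[x_J\mid\mathcal F]$. Let $Q$ be a polynomial on $\mathbb R^d$ of degree at most $D$, with $\mathcal F$-measurable coefficients in $\mathbb C^H$ or $\mathbb C^{H\times H}$. For $g\in\mathbb R^d$ and $\varepsilon>0$,*
$$\mathbb P\big(\|Q(x_J+g)\|<\varepsilon\,[Q]\,(1+|m+g|)^{-D}\ \big|\ \mathcal F\big)\le C\varepsilon^{1/D}, \tag{10}$$
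*where $C$ depends only on $\mu,d,D,H$. Consequently, if $\log[Q]$ is integrable,*
$$\mathbb E\log\|Q(x_J+g)\|\ge\mathbb E\log[Q]-C(1+|g|). \tag{11}$$
*Without any integrability assumption, for all $u>0$ and $n\ge1$,*
$$\mathbb P(\|Q(x_J)\|>u)\ge\tfrac12\mathbb P\big([Q]\ge Cun^D\big)-d\,e^{-n^2/(2d)}. \tag{12}$$

*Proof.* The Gaussian vector $\zeta=x_J-m$ is independent of $\mathcal F$, and its law does not depend on the position of $J$. It is nondegenerate, since otherwise one input would be a function of the others.

Let $\tilde Q(s)=Q(s+m+g)$. Expanding $Q(s)=\tilde Q(s-m-g)$ gives $[Q]\le C(1+|m+g|)^D[\tilde Q]$. By equivalence of norms in finite dimension, the real or imaginary part of some entry of $\tilde Q(\zeta)$ has conditional $L^2$ norm at least $c[\tilde Q]$. The Carbery–Wright inequality now gives (10).

The coordinates of $m$ are centered Gaussians of variance at most one. Hence $\mathbb E|m|\le\sqrt d$ and $\mathbb P(|m|>n)\le de^{-n^2/(2d)}$. Integrating (10) gives (11). Choosing $\varepsilon$ to make its right side $1/2$ gives (12). ∎

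**Upper bounds.** Apply Lemma 3 with $\chi<y<0$, $\eta=1/2$ and $t=\lceil\log u\rceil$. For large $u$, outside an event of probability $e^{-cv_t}$,
$$\sum_{n\ge0}\|\Pi_n\|\big(1+\|\bar B\||x_{n+1}|\big)\le\frac{e^{t/2}}{1-e^y}\le u.$$
By (4), this proves all three upper bounds.

**Lower bounds.** Let $p$ be minimal with $W^\top\bar A^p\bar B\ne0$. Put $k=\lceil\log u\rceil$ and $n=kq+p$. Expand $W^\top\Pi_n\bar B$ by (3). A nonzero nonconstant term needs $i_1\ge q$, all gaps at least $q$, and $i_l\le kq$. The part of highest degree is therefore
$$\gamma_q^k\,(W^\top\bar A^p\bar B)\prod_{j=1}^kx_{jq}^2.$$

Apply Lemma 2, with a sufficiently large constant $R$, to $W^\top\Pi_n\bar B$ and to $W^\top\Pi_n\bar Bx_{n+1}$. Since $v_n\le(q+p)v_k$, we obtain
$$\mathbb P(\|\Pi_n\bar B\|\ge u^2)\ge e^{-Cv_k},\qquad \mathbb P(\|\Pi_n\bar Bx_{n+1}\|\ge u^2)\ge e^{-Cv_k}. \tag{13}$$
The first inequality and (4) give the lower bound for $G_{n+1}$. The vector in the second is the difference of two consecutive partial sums in (4). Hence, for $u>2$,
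$$\mathbb P(\|h_n\|>u)+\mathbb P(\|h_{n+1}\|>u)\ge e^{-Cv_k}.$$
The resulting factor $1/2$ is absorbed into $C$ because $v_k\ge1$. No assumption on $\mu$ or $\chi$ was used.

For the stationary state, write
$$h_\infty=\sum_{j<n}\Pi_j\bar Bx_{j+1}+\Pi_n\bar Bx_{n+1}+\Pi_nT(x_{n+1})h', \tag{14}$$
where $h'$ depends only on $x_{n+2},x_{n+3},\dots$. Since $T$ is even, (14) is a polynomial of degree at most two in $x_{n+1}$, with linear coefficient $\Pi_n\bar B$. Under (N), (12) and (13) give, for large $u$,
$$\mathbb P(\|h_\infty\|>u)\ge\tfrac12e^{-Cv_k}-e^{-n^2/2}.$$
The last term is negligible because $v_k\le n$. ∎

## Appendix F. Proof of Theorem 3

The main step is to show that the majorant (7) loses little on average, even though the factors do not commute.

**Lemma 5.** *Assume (M) and (N). For every $\varepsilon>0$ there are $\ell$ and $L$ such that, for all large $t$ and all $g\in\mathbb R^t$,*
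$$0\le\mathbb EU_t(x+g)-\Psi_t(g)\le\varepsilon(t+|g|^2).$$

*Proof.* The first inequality follows from $\log\|\Pi_t\|\le U_t$. We omit the subscript of $\Psi$ when the length of its argument is clear, and set $\Psi_0=0$.

The polynomial $T(s_1)\cdots T(s_n)$ is nonzero because $\gamma_1\neq0$. Hence (11) and the growth bound on $T$ give $|\Psi_n(g)|\le C_n(1+|g|)$. By (10), the logarithm defining $\Psi_n(g)$ is bounded in $L^2$ for bounded $g$. Uniform integrability shows that $\Psi_n$ is continuous.

Let $d=2H-1$. For $0\le i,j<H$, the coefficient of $s_{i+1}^2\cdots s_{d-j}^2$ in $T(s_1)\cdots T(s_d)$ is $\gamma_1^{d-i-j-1}\bar A^i\tilde BW^\top\bar A^j$. By (M), for every matrix $X$ and every matrix or column vector $X'$,
$$[X\,T(s_1)\cdots T(s_d)\,X']\ge c\max_{i,j}\|X\bar A^i\tilde B\|\,\|W^\top\bar A^jX'\|\ge c'\|X\|\|X'\|. \tag{15}$$
Suppose that $g$ is a concatenation $(g',g_J,g'')$ with $|J|=d$. Then (11), (15) and stationarity give
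$$\Psi(g)\ge\Psi(g')+\Psi(g'')-C(1+|g_J|).$$
Submultiplicativity gives $\Psi(g',g_J)\le\Psi(g')+C(1+|g_J|)$. Combining the two,
$$\Psi(g)\ge\Psi(g',g_J)+\Psi(g'')-C(1+|g_J|), \tag{16}$$
with $C$ independent of the lengths of $g'$ and $g''$.

Now split $g\in\mathbb R^t$ into blocks $g^{(j)}$ of length $\ell>d$ and a shorter remainder $g^*$. Apply (16) successively, taking $J$ to be the last $d$ indices of each block. Cauchy–Schwarz gives
$$\sum_j\Psi_\ell(g^{(j)})+\Psi(g^*)-\Psi_t(g)\le C\big(t/\ell+\sqrt{t/\ell}\,|g|\big).$$
Fix $\ell$ so large that the right side is at most $\frac\varepsilon3(t+|g|^2)$.

The functions $s\mapsto\mathbb EF_L(x+s)-\Psi_\ell(s)$ on $\mathbb R^\ell$ are continuous and decrease to zero as $L\to\infty$. They are at most $C_\ell(1+|s|)$, uniformly in $L$. Use Dini's theorem on a large ball and this linear bound outside it. For large $L$, the functions are then at most $\frac\varepsilon3(1+|s|^2)$ everywhere. Replacing $\Psi_\ell$ by $\mathbb EF_L$ in all blocks therefore costs at most $\frac\varepsilon3(t+|g|^2)$.

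Finally, replacing $\Psi(g^*)$ by the expectation of the last sum in (7), evaluated at $x+g$, costs at most $C_\ell(1+|g|)$. This is at most $\frac\varepsilon3(t+|g|^2)$ for large $t$. ∎

**A small net.** Write $x=\Sigma_t^{1/2}\xi$ and
$$\mathcal E=\{\Sigma_t^{1/2}a:|a|^2\le2\beta v_t\}.$$
Every $g\in\mathcal E$ has $|g|^2\le2\beta t$. By Lemma 5, choose $\ell$ and $L$ so that, for large $t$,
$$0\le\mathbb EU_t(x+g)-\Psi_t(g)\le\varepsilon t/4\qquad(g\in\mathcal E). \tag{17}$$
Then choose $\delta\in(0,1)$ with $L\delta\sqrt{2\beta}\le\varepsilon/8$. Making these choices for the largest $\beta$ under consideration gives the stated uniformity. For fixed $g$, concentration yields
$$\mathbb P\big(|U_t(x+g)-\mathbb EU_t(x+g)|\ge\varepsilon t/4\big)\le2e^{-\varepsilon^2v_t/(32L^2)}. \tag{18}$$

Let $N_t$ be the number of eigenvalues of $\Sigma_t$ above $\delta^2\|\Sigma_t\|$. For any $M>0$, we have $\Sigma_t\preceq MI+\Sigma_t'$, where $\Sigma_t'$ is the Toeplitz matrix with symbol $(f-M)_+$. Since $\|\Sigma_t\|\to\infty$, the min–max principle gives, for large $t$,
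$$\tfrac12N_t\,\delta^2\|\Sigma_t\|\le\operatorname{tr}\Sigma_t'=t\int(f-M)_+\frac{d\theta}{2\pi}.$$
As $M$ is arbitrary, $N_t=o(v_t)$.

In the span of the corresponding eigenvectors, take a $\delta\sqrt{2\beta v_t}$-net of the ball of radius $\sqrt{2\beta v_t}$, with at most $(3/\delta)^{N_t}=e^{o(v_t)}$ points. On the orthogonal complement, $\Sigma_t^{1/2}$ has norm at most $\delta\|\Sigma_t\|^{1/2}$. Hence the image of the net under $\Sigma_t^{1/2}$ is a $2\delta\sqrt{2\beta t}$-net of $\mathcal E$.

**First inequality in (5).** Apply (18) at all points of this net, and recall that $v_t\to\infty$. Passing from a net point to a nearby $g\in\mathcal E$ changes $U_t$ by at most $\varepsilon t/4$. Together with (17), this shows that the closed set
$$\Omega=\Big\{\xi:\ U_t(\Sigma_t^{1/2}\xi+g)\le\big(Y_t(\beta)+\tfrac34\varepsilon\big)t\ \text{ for all }g\in\mathcal E\Big\}$$
has probability at least $1/2$ for large $t$.

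If $\operatorname{dist}(\xi,\Omega)\le\sqrt{2\beta v_t}$, then $\log\|\Pi_t\|\le(Y_t(\beta)+\frac34\varepsilon)t$. The distance is 1-Lipschitz with median zero, so it exceeds $\sqrt{2\beta v_t}$ with probability at most $e^{-\beta v_t}$.

**Second inequality in (5).** Let $a$ attain the maximum defining $Y_t(\beta)$. Put $a'=(1-\delta)a$ and $g=\Sigma_t^{1/2}a'$. The Lipschitz bound and (17) give
$$\mathbb EU_t(x+g)\ge(Y_t(\beta)-\varepsilon/8)t.$$
The difference $U_t(x+g)-\log\|\Pi_t(x+g)\|$ is nonnegative. By (17), it exceeds $\varepsilon t/2$ with probability at most $1/2$.

Let $E$ be the set of $\xi$ with $\log\|\Pi_t(\Sigma_t^{1/2}\xi)\|\ge(Y_t(\beta)-\varepsilon)t$. The preceding estimates and (18) give $\mathbb P(\xi+a'\in E)\ge1/3$ for large $t$. Also, $\mathbb P(\langle a',\xi\rangle>2|a'|)\le e^{-2}<1/6$. Therefore
$$\mathbb P(\xi\in E)=\mathbb E\big[\mathbf 1_E(\xi+a')\,e^{-\langle a',\xi\rangle-|a'|^2/2}\big]\ge\tfrac16\,e^{-2\sqrt{2\beta v_t}-(1-\delta)^2\beta v_t}.$$
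For large $t$, this is at least $e^{-\beta v_t}$. ∎

## Appendix G. Proof of Corollary 2

**Limit of the covariance.** Identify $\mathbb R^t$ with the step functions on $t$ equal subintervals of $[0,1]$. Let $K_t$ be the operator with kernel $r(\lceil ts\rceil-\lceil ts'\rceil)/r(t)$. It acts as $\Sigma_t/(tr(t))$ on step functions and vanishes on their orthogonal complement.

By the uniform convergence theorem for regularly varying functions [25], this kernel converges uniformly to $|s-s'|^{-\alpha}$ on $|s-s'|\ge\delta$, for each $\delta>0$. The remaining band is controlled by Karamata's theorem [25], which gives
$$\frac1{tr(t)}\sum_{|j|\le\delta t+1}|r(j)|\to\frac{2\delta^{1-\alpha}}{1-\alpha}.$$
The Schur test now yields $\|K_t-K\|\to0$. In particular, $K$ is compact and positive semidefinite, $K_t^{1/2}\to K^{1/2}$ in norm, and
$$r(t)v_t\to1/\|K\|. \tag{19}$$

Put $\beta_t=\beta/(r(t)v_t)$. The set $\mathcal E$ of Appendix F for $\beta_t$ is $\{K_t^{1/2}a:\|a\|_{L^2}^2\le2\beta\}$. It converges in Hausdorff distance to the compact set $\{K^{1/2}a:\|a\|_{L^2}^2\le2\beta\}$.

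**Limit of the threshold.** Take $\ell,L$ from Lemma 5, and put $\psi(m)=\ell^{-1}\mathbb EF_L(x_1+m,\dots,x_\ell+m)$. Applying that lemma to constant vectors gives
$$0\le\psi(m)-\chi(m)\le\varepsilon(1+m^2).$$

If step functions $g^t$ converge to $g$ in $L^2$, then $t^{-1}\mathbb EU_t(x+g^t)\to\int_0^1\psi(g(s))\,ds$. For samples of a continuous $g$, this is convergence of Riemann sums. The general case follows because both sides are $L$-Lipschitz in $L^2$.

Since $\varepsilon$ is arbitrary, $g\mapsto\int_0^1\chi(g(s))\,ds$ is continuous on $L^2$, and
$$t^{-1}\Psi_t(g^t)\to\int_0^1\chi(g(s))\,ds.$$
The same holds along subsequences. By compactness, $Y_t(\beta_t)\to Y(\beta)$. Theorem 3 and (19) give the first assertion.

**Lower bound for the tail.** Put $N=\lceil\log u\rceil$. Fix $\beta$ with $Y(\beta)>0$ and $0<\varepsilon<Y(\beta)/2$, and let $n=\lceil N/(Y(\beta)-2\varepsilon)\rceil$.

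Use (14) with $n+d$ in place of $n$, where $d=2H-1$. It expresses $h_\infty$ as a polynomial $Q$ in $x_{n+1},\dots,x_{n+d+1}$, of degree at most $D=2d+2$. The part of $Q$ that is linear in the last variable is
$$\Pi_nT(x_{n+1})\cdots T(x_{n+d})\bar Bx_{n+d+1}.$$
Hence $[Q]\ge c\|\Pi_n\|$ by (15). Since $e^{(Y(\beta)-\varepsilon)n}/(un^D)\to\infty$, (12) and the first assertion give, for large $u$,
$$\mathbb P(\|h_\infty\|>u)\ge\tfrac12e^{-\beta/r(n)}-Ce^{-cn^2}.$$
Now $r(N)/r(n)\to(Y(\beta)-2\varepsilon)^{-\alpha}$. Letting $\varepsilon\to0$ and optimizing over $\beta$, we obtain
$$\liminf_{u\to\infty}r(N)\log\mathbb P(\|h_\infty\|>u)\ge-\kappa.$$
By Theorem 2 and (19), this forces $\kappa>0$.

**Upper bound for the tail.** Fix $0<\kappa'<\kappa$, $0<\vartheta<1$ and an integer $\tau\ge1$. We claim that
$$\limsup_{N\to\infty}\ r(N)\log\max_{1\le n\le\tau N}\mathbb P\big(\|\Pi_n\|\ge e^{\vartheta N}\big)\le-\kappa'\vartheta^\alpha. \tag{20}$$
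It suffices to consider a subsequence along which a maximizing $n$ satisfies $n/N\to\sigma\in[0,\tau]$.

- If $\sigma>0$, put $\beta=\kappa'(\vartheta/\sigma)^\alpha$. The definition of $\kappa$ forces $Y(\beta)<\vartheta/\sigma$. By the first assertion, the probability is eventually at most $e^{-\beta/r(n)}$, and $\beta r(N)/r(n)\to\kappa'\vartheta^\alpha$.
- If $\sigma=0$, apply (9) with $R=e^{\vartheta N/n}/\Lambda$, noting that $\Lambda^nR^{\lceil n/q\rceil}\le e^{\vartheta N}$ for large $N$. By Lemma 1, $Rv_n/v_N\ge Rn/N\to\infty$. By (19), the limit along this subsequence is $-\infty$.

This proves (20).

Next apply Lemma 3 with $\chi<y<0$, $\eta=|y|/2$ and $t=\tau N$. Outside an event of probability $e^{-cv_{\tau N}}$, the terms of $h_\infty$ with $n>\tau N$ have total norm at most $\sum_ne^{yn/2}<\infty$. The constant $c$ does not depend on $\tau$, and $r(N)v_{\tau N}\to\tau^\alpha/\|K\|$. Fix $\tau$ so large that the exceptional probability is eventually below $e^{-\kappa'/r(N)}$.

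Also, $\max_{1\le n\le\tau N+1}|x_n|\le N$ outside an event of probability $(\tau N+1)e^{-N^2/2}$. Outside these two events and those in (20), for large $u$,
$$\|h_\infty\|\le CN^2e^{\vartheta N}\le u.$$
Since $r(N)\log N\to0$, a union bound gives
$$\limsup_{u\to\infty}r(N)\log\mathbb P(\|h_\infty\|>u)\le-\kappa'\vartheta^\alpha.$$
Let $\vartheta\uparrow1$ and $\kappa'\uparrow\kappa$. Finally, (M) and $\bar B\ne0$ imply that the input reaches the feedback, so the lower bound of Theorem 2 and (19) give $\kappa<\infty$. ∎
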